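# Fixed-Budget Pure Exploration of the Knapsack Problem: The Optimal Dependence on the Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed-budget identification of the best packing of an unbounded knapsack with $d$ items of unknown value and capacity $W$. This is the main example of Nakamura and Sugiyama (2023). Their lower bound has error exponent $T/\mathbf H$, where $T$ is the budget and $\mathbf H$ is the sum of the inverse squared G-gaps, and the guarantee of their CSA algorithm can fall short of it by a factor $W^6$. We show that, for the worst weights, the optimal exponent is of order
$$\frac{T}{\mathbf H\,\min\{d,\ \log d\cdot\log W\}}$$
whenever $2\le d\le 2^{\sqrt W}$. We first prove the lower bound by constructing suitable faces of knapsack polytopes. Then, we give a parameter-free pseudo-polynomial algorithm that attains this exponent for all weights. Finally, we show that uniformly random weights are as hard as the worst ones when $d$ and $W$ are polynomially related.

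## 1 Introduction

In fixed-budget pure exploration, a player draws $T$ samples from $d$ arms and then answers a question about their means $\mu$ (Audibert et al., 2010). In combinatorial pure exploration, the question is which action $\pi$ of a given class maximizes $\mu^\top\pi$ (Chen et al., 2014). Nakamura and Sugiyama (2023) studied this problem for actions that need not be binary. Their motivating example, and the subject of their experiments, is the knapsack problem in which an item may be packed many times.

They measure the difficulty of an instance by a quantity $\mathbf H$, and give a lower bound $\exp(-O(T/\mathbf H))$ on the probability of error. Their Combinatorial Successive Assign (CSA) algorithm matches this exponent up to logarithms and two constants of the action class. For the knapsack problem, these constants can cost a factor $W^6$. They also ask whether the extra factor $\log d$, which Carpentier and Locatelli (2016) proved necessary for best-arm identification, extends to general action classes. Thus, the factor that must be lost on the knapsack problem was open. We call this factor the *price*.

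Other work does not settle it. For best-arm identification, Komiyama et al. (2022, 2025) describe the optimal exponent by a game, and Degenne (2023) and Goldberger (2026) prove logarithmic lower bounds against the best static allocation. These bounds apply to a knapsack that holds a single item, so they do not involve $W$. Chen et al. (2017) showed that gaps can understate the difficulty of a binary action class. Among general algorithms, Peace (Katz-Samuels et al., 2020) sorts the whole list of actions, and the reduction of Balagopalan et al. (2026) loses a factor $\log T$ in the exponent.

In this work, we show that the worst-case price is of order
$$\Phi=\Phi(d,W)=\min\{d,\ \log d\cdot\log W\}.$$
We first prove the lower bound in Section 3. To our knowledge, it is the first lower bound for this problem that grows with the capacity. It gives $\log^2d$ when $W=d$, and it gives $d$ when $\log W\ge d/\log d$. In the latter case, no adaptive algorithm beats uniform sampling by more than a constant factor in the worst case.

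In Section 4, we introduce the Successive Box Halving (SBH) algorithm, which matches the lower bound. Finally, in Section 5, we treat the random weights used in the experiments of Nakamura and Sugiyama (2023).

## 2 Problem Formulation

In this section, we define the model and the price. We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants.

Let $d,W\ge2$. The player knows the weights $w\in[W]^d$, and hence the set of *packings*
$$\mathcal X=\mathcal X(w,W)=\{x\in\mathbb Z_{\ge0}^d:\ w^\top x\le W\}.$$
A pull of arm $s$ returns an independent $R$-sub-Gaussian sample whose mean $\mu_s$ is the value of item $s$. An *instance* is a vector $\mu$ for which $\mu^\top x$ has a unique maximizer $\pi^*$ in $\mathcal X$. After at most $T$ pulls, the player outputs $\pi^{\rm out}$. The probability of error is $\Pr_\mu[\pi^{\rm out}\ne\pi^*]$.

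As in Nakamura and Sugiyama (2023), the *G-gaps* and the difficulty are
$$\Delta_s(\mu)=\min_{x\in\mathcal X:\ x_s\ne\pi^*_s}\frac{\mu^\top(\pi^*-x)}{|\pi^*_s-x_s|},\qquad \mathbf H(\mu)=\sum_{s=1}^d\frac1{\Delta_s(\mu)^2}. \tag{1}$$
Restricting the minimum to the vertices of $\operatorname{conv}\mathcal X$ gives the same value, because $\mu^\top(\pi^*-x)-\Delta|\pi_s^*-x_s|$ is concave in $x$ for $\Delta\geq0$.

The *price* $\kappa(w,W)$ is the infimum of all $\kappa$ for which some algorithm satisfies
$$\liminf_{T\to\infty}\frac1T\ln\frac1{\Pr_\mu[\pi^{\rm out}\ne\pi^*]}\ \ge\ \frac1{\kappa\,\mathbf H(\mu)}$$
for every instance $\mu$ with unit-variance Gaussian rewards. This is the optimal difficulty ratio of Degenne (2023), with $\mathbf H$ as the benchmark.

## 3 Lower Bound of the Fixed-Budget Knapsack Problem

In this section, we state the lower bound, which holds for every budget.

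**Theorem 1.** *Let $2\le d\le2^{\sqrt W}$. There are weights $w\in[W]^d$ and a finite set $\mathcal I$ of instances, with unit-variance Gaussian rewards, such that the following holds. For every $T$ and every algorithm, some $\mu\in\mathcal I$ satisfies*
$$\Pr\nolimits_\mu[\pi^{\rm out}\ne\pi^*]\ \ge\ \frac14\exp\left(-\frac{CT}{\Phi(d,W)\,\mathbf H(\mu)}\right).$$
*In particular, $\kappa(w,W)\ge\Phi/C$. Moreover, $w_s\le\mu_s\le1.1\,w_s$ for all $\mu\in\mathcal I$ and $s\in[d]$.*

The proof is in Appendix A. The last condition is the prior knowledge assumed in the experiments of Nakamura and Sugiyama (2023), so this knowledge does not lower the price.

We explain the idea. Suppose that a competing packing uses $k$ items of its own. An adversary can spread a change of value over all $k$ items, which makes the change $k$ times more expensive to detect than $\mathbf H$ suggests. We arrange such competitors in levels whose difficulties differ geometrically, following the multi-scale idea of Carpentier and Locatelli (2016). The player does not know which level matters, so the costs $k_t$ of the levels add up.

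The difficulty is that one linear constraint must create all the levels, without allowing mixtures of competitors to win. We achieve this with weights built from the digit construction of Behrend (1946). We then separate the levels in two ways.

- **By multiplicity.** Level $t$ packs each of its items about $4^t$ times. The capacity allows $k_t\asymp(\log W)/t$, and the total is $\log W\cdot\log\log W$. This needs only that many items, and handles small $d$.
- **By duplication.** Level $t$ has $2^t$ interchangeable items of each weight. There are about $\log d$ levels, each with $k_t\asymp\log W$. This handles large $d$.

## 4 The Successive Box Halving (SBH) Algorithm

In this section, we first describe the SBH algorithm. We then bound its probability of error and its running time, and compare it with existing algorithms.

### 4.1 SBH Algorithm

Let $b=\lfloor\log(W+1)\rfloor$, and define
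$$\operatorname{size}(x)=\sum_{s=1}^d\lfloor\log(x_s+1)\rfloor,\qquad \mathcal Y=\{x\in\mathcal X:\ \operatorname{size}(x)\le b\}.$$
By a classical argument, $\pi^*$ always lies in $\mathcal Y$ (Lemma 5). For a nonempty set $\mathcal C\subseteq\mathcal Y$, let
$$r_s(\mathcal C)=\max_{x\in\mathcal C}x_s-\min_{x\in\mathcal C}x_s,\qquad V(\mathcal C)=\sum_{s=1}^d r_s(\mathcal C)^2 .$$
Thus, $V(\mathcal C)$ is the squared diagonal of the bounding box of $\mathcal C$.

The algorithm keeps a candidate set and halves a bound on $V$ in each phase. The phases count down from $\tau=\lceil\log(dW^2)\rceil$ to $0$. Phase $t$ receives a budget proportional to
$$h_t=\begin{cases}2b&(t<4\log d),\\ 24b/t&(t\ge4\log d),\end{cases}\qquad\text{and we put } h=\sum_{t=0}^{\tau}h_t .$$

**Algorithm 1 (SBH).** The input is $w$, $W$ and $T$.

1. If $d\le b\log d$, pull every arm $\lfloor T/d\rfloor$ times. Return a maximizer of $\hat\mu^\top x$ over $\mathcal Y$, where $\hat\mu$ is the vector of sample means.
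2. Otherwise, set $\mathcal C_\tau=\mathcal Y$. For $t=\tau,\tau-1,\dots,0$, do the following.
   - Pull each arm $s$ exactly $n_s=\Big\lceil\frac{Th_t}{4h}\Big(\frac{r_s(\mathcal C_t)^2}{2^t}+\frac1d\Big)\Big\rceil$ times. Let $\hat\mu$ be the sample means of this phase.
   - Among the nonempty sets $\{x\in\mathcal C_t:\hat\mu^\top x\ge\theta\}$, $\theta\in\mathbb R$, let $\mathcal C'$ be the largest one with $V(\mathcal C')\le2^{t-1}$. If there is none, let $\mathcal C'$ consist of any one point of $\mathcal C_t$.
   - Let $\mathcal C_{t-1}$ be the intersection of $\mathcal Y$ with the bounding box of $\mathcal C'$.
3. Return the only point of $\mathcal C_{-1}$.

The unequal budgets have a simple reason. While the box is very large, only large entries of a packing matter, and a point of $\mathcal Y$ has few of these.

### 4.2 Theoretical Analysis of the SBH Algorithm

#### 4.2.1 An Upper Bound of the Probability of Error

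**Theorem 2.** *Let $d,W\ge2$, $w\in[W]^d$ and $T\ge2d(\tau+1)$. The SBH algorithm uses at most $T$ pulls. For every instance with $R$-sub-Gaussian rewards, it satisfies both*
$$\Pr[\pi^{\rm out}\ne\pi^*]\le\exp\left(C\Phi-\frac{cT}{R^2\,\Phi\,\mathbf H}\right) \tag{2}$$
*and*
$$\Pr[\pi^{\rm out}\ne\pi^*]\le8d^2\exp\left(-\frac{cT}{R^2\,\Phi\,\mathbf H\log W}\right). \tag{3}$$

The proof is in Appendix B. The bound (2) has the optimal exponent. The bound (3) gives up a factor $\log W$ to obtain a prefactor of the same order as that of CSA. Theorems 1 and 2 give our main result.

**Corollary 1.** *If $2\le d\le2^{\sqrt W}$, then*
$$\max_{w\in[W]^d}\kappa(w,W)\ \asymp\ \min\{d,\ \log d\cdot\log W\}.$$

#### 4.2.2 The Time Complexity

The algorithm stores a box and never lists the candidates. In each phase, it computes
$$f_s(a)=\max\{\hat\mu^\top x:\ x\in\mathcal C_t,\ x_s=a\}$$
for all $s\in[d]$ and $0\le a\le W$. For a fixed $s$, dynamic programming over the other items, with the total weight and size as the state, takes $O(dW^2b)$ operations.

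On the set $\{x\in\mathcal C_t:\hat\mu^\top x\ge\theta\}$, coordinate $s$ takes exactly the values $a$ with $f_s(a)\ge\theta$. Hence, sorting the numbers $f_s(a)$ yields the next box. In total, the algorithm needs $O(d^2W^2\log W\log(dW))$ operations besides sampling.

### 4.3 Comparison with Existing Algorithms

**CSA.** The exponent in Theorem 2 of Nakamura and Sugiyama (2023) is at most $T/(R^2L^4U_{\mathcal A}^2\mathbf H)$, where $L$ and $U_{\mathcal A}$ are maximal ratios between coordinate differences of actions. Suppose that $W\ge3$, $w_1=1$ and $w_2=W-1$. Then $0$, $We_1$, $e_2$ and $e_1+e_2$ are vertices, which gives $L,U_{\mathcal A}\ge W$. Theorem 2 replaces the resulting factor $W^6$ by $\Phi$.

**Minimax-CombSAR.** Theorem 3 of the same paper states an exponent with no factor $\log d$. By Lemma 5, its constant $V$ is at most $4b^2$ for every knapsack, so the statement would give $\kappa\lesssim\log^4W$. This contradicts Theorem 1 when $d=\lfloor2^{\sqrt W}\rfloor$ and $W$ is large. That statement therefore cannot hold as written. It also conflicts with the bound of Carpentier and Locatelli (2016).

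**Peace.** Halving a measure of the candidate set comes from Karnin et al. (2013) and Katz-Samuels et al. (2020), who divide the budget evenly among the phases. An even division in our analysis would give $\log W\cdot\log(dW)$. The weights $h_t$ reduce this to $\log W\cdot\log d$, and the use of boxes makes dynamic programming possible.

## 5 Knapsacks with Random Weights

The weights in Theorem 1 are highly structured. In this section, we show that random weights contain the same structure.

**Theorem 3.** *Let $w_1,\dots,w_d$ be independent and uniform on $[W]$, and suppose that $n=\lfloor\min\{d,W\}^{1/4}\rfloor\ge16$. With probability at least $1-ne^{-n/4}$, we have $\kappa(w,W)\ge c\log^2n$.*

The proof is in Appendix C. Fix $a\ge1$ and let $d^{1/a}\le W\le d^a$. By Theorems 2 and 3, the price of a random knapsack is then of order $\log^2d$ with probability tending to one as $d\to\infty$. The constants depend only on $a$.

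## 6 Conclusion

We determined the worst-case price of a fixed budget for the unbounded knapsack problem, up to universal constants. The polynomial dependence on the capacity in the guarantee of CSA can be reduced to a logarithm. This logarithm is necessary, and it multiplies the factor $\log d$ known from best-arm identification until the product reaches $d$. We have not determined the price for $d>2^{\sqrt W}$, or for random weights when $d$ and $W$ are not polynomially related.

## A Proof of Theorem 1

We use (1) for any finite action set, with $\Delta_s=\infty$ if coordinate $s$ is constant on the set. A *face* of an action set is the set of maximizers of a linear function, which is said to *expose* it.

### Step 1: A change of measure

**Definition 1.** A *$p$-certificate* for an action set consists of an instance $\nu$ and finitely many *alternatives*, which are instances whose best actions differ from that of $\nu$. We require that, for every $\omega\in\mathbb R^d_{\ge0}$ with $\sum_s\omega_s\le1$, some alternative $\mu$ satisfies
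$$\mathbf H(\mu)\sum_{s}\omega_s(\mu_s-\nu_s)^2\le\frac1p .$$

The next lemma is the standard argument; see Komiyama et al. (2022) and Degenne (2023).

**Lemma 1.** *Given a $p$-certificate, for every $T$ and every algorithm, one of its instances $\mu$ has probability of error at least $\frac14\exp(-T/(p\mathbf H(\mu)))$. Hence, the price is at least $p$.*

*Proof.* Let $E$ be the event that the output is the best action of $\nu$. If $\Pr_\nu[E]<1/2$, the instance $\nu$ works.

Otherwise, let $T\omega_s$ be the expected number of pulls of arm $s$ under $\nu$, and take the alternative $\mu$ for this $\omega$. Let $\operatorname{kl}$ be the binary relative entropy. The chain rule and the data-processing inequality (Garivier et al., 2019) give
$$\frac{T}{2p\mathbf H(\mu)}\ge\sum_sT\omega_s\frac{(\mu_s-\nu_s)^2}{2}\ge\operatorname{kl}\big(\Pr\nolimits_\nu[E],\Pr\nolimits_\mu[E]\big)\ge\frac12\ln\frac1{\Pr_\mu[E]}-\ln2 .$$
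Under $\mu$, the event $E$ is an error, which proves the first claim. One of the finitely many instances works for infinitely many $T$, which proves the second. ∎

**Lemma 2.** *If a face $\mathcal F$ of $\mathcal X$ has a $p$-certificate, then $\mathcal X$ has a $(p/2)$-certificate. Its instances can be chosen arbitrarily close to any vector $z$ that exposes $\mathcal F$.*

*Proof.* Add $\lambda z$ to all instances. This preserves their differences, and also the differences of value within $\mathcal F$. As $\lambda\to\infty$, every point outside $\mathcal F$ falls behind by an amount tending to infinity. Hence, the best actions are eventually those in $\mathcal F$, and
$$\mathbf H_{\mathcal X}(\mu+\lambda z)\to\mathbf H_{\mathcal F}(\mu)>0 .$$
A large $\lambda$ therefore gives a $(p/2)$-certificate. Definition 1 is invariant under a common positive scaling, so we may divide all instances by $\lambda$. ∎

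### Step 2: A face in which groups of items do not mix

A *group* with parameters $(k,\sigma,D)$, where $k\ge0$ and $\sigma,D\ge1$, consists of one *selector* item and $kD$ *ordinary* items. The ordinary items are divided into $k$ *types* of $D$ items each. A *pure packing* of the group contains its selector once, exactly $\sigma$ units of each of its types, and nothing else.

**Lemma 3.** *Consider $n$ groups with parameters $(k_j,\sigma_j,D_j)$ and at most $d$ items in total. Let $Q$ be an integer with $(\sigma_j+1)^{k_j}\le Q$ for all $j$, and suppose that*
$$W\ge2^{10}Q^6n^{3/2}. \tag{4}$$
*Then there are weights $w\in[W]^d$ for which the pure packings form a face of $\mathcal X(w,W)$. This face is exposed by vectors arbitrarily close to $w$.*

*Proof.* Let $M=\lceil n^{1/4}\rceil$, and label the groups by distinct vectors $j\in\{0,\dots,M-1\}^4$. Put $Z=QM$, $\Lambda=4Q^5M^6$, and
$$a_j=j_1+j_2Z+j_3Z^2+j_4Z^3+\|j\|_2^2\,Z^4,\qquad u_j=\Lambda+a_j .$$
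We have $a_j<4M^2Z^4=\Lambda/Q$. We claim that, for nonnegative integers $y_j$ and an integer $0\le q\le Q$,
$$\sum_jy_ju_j=q\,u_i\quad\Longrightarrow\quad y_i=q\ \text{ and }\ y_j=0\text{ for all }j\ne i. \tag{5}$$

Indeed, $q\Lambda\le qu_i<(q+1)\Lambda$. If $\sum_jy_j\ge q+1$, the left side is at least $(q+1)\Lambda$. If $\sum_jy_j\le q-1$, it is less than $q\Lambda$. Thus $\sum_jy_j=q$, and so $\sum_jy_ja_j=qa_i$.

Since $q(M-1)<Z$, no carry occurs in the first four digits in base $Z$. Therefore, $\sum_jy_j\,j=q\,i$ and $\sum_jy_j\|j\|_2^2=q\|i\|_2^2$. It follows that $\sum_jy_j\|j-i\|_2^2=0$, which proves (5).

We now choose the weights. Let $B_j=\sigma_j+1$ and $q_j=B_j^{k_j}-1$.

- Each ordinary item of type $l\in\{0,\dots,k_j-1\}$ in group $j$ has weight $u_jB_j^l$.
- The selector of group $j$ has weight $W-q_ju_j$.
- Each remaining item has weight $W$.

By (4), $q_ju_j<8Q^6M^6\le W/2$. So all weights lie in $[W]$, and a packing contains at most one selector.

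Pure packings have weight exactly $W$. Maximizing first the weight and then the number of selectors therefore gives the face $\mathcal F_0$ of packings with weight $W$ and one selector.

Take a packing in $\mathcal F_0$ with selector $i$. Its other items are ordinary and have total weight $q_iu_i$. By (5), they all belong to group $i$, and the numbers $N_l$ of units of type $l$ satisfy
$$\sum_{l<k_i}N_lB_i^l=B_i^{k_i}-1 .$$
If some $N_l\ge B_i$, then $l<k_i-1$, and a carry gives a solution with smaller $\sum_lN_l$. By uniqueness of the expansion in base $B_i$, we get $\sum_lN_l\ge k_i\sigma_i$, with equality exactly when every $N_l$ equals $\sigma_i$.

Thus, the linear function
$$\sum_{s\text{ ordinary}}x_s-\sum_jk_j\sigma_j\,x_{\text{selector }j}$$
is nonnegative on $\mathcal F_0$ and vanishes there exactly at the pure packings. So the pure packings form a face. We obtained it by three successive linear optimizations, starting with $w$. Hence, it is exposed by a vector of the form $w+\varepsilon z_1+\varepsilon^2z_2$ for all small $\varepsilon>0$. ∎

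### Step 3: A certificate for this face

We take one *root* group with $k=0$, whose only pure packing is its selector. The other groups are arranged in levels $t=1,\dots,\ell$. Level $t$ consists of $m_t$ groups with parameters $(k_t,\sigma_t,D_t)$, where $k_t\ge1$. Each level is of one of two kinds:

- a *multiplicity level* has $m_t=D_t=1$;
- a *duplication level* has $\sigma_t=1$ and $m_t=k_t^2$.

In both cases, a pure packing of level $t$ uses exactly $k_t$ distinct ordinary items, each $\sigma_t$ times. Put $V_t=m_tk_tD_t\sigma_t^2$.

**Lemma 4.** *If $V_{t+1}\ge2V_t$ for all $t<\ell$, then the set of pure packings has a $p$-certificate with $p=\frac1{32}\sum_tk_t$.*

*Proof.* Let $\nu$ equal $-V_t$ on the selectors of level $t$, and $0$ on all other items. Its best action is the root packing.

For each pure packing $\pi$ of level $t$, define the alternative $\mu^\pi$ by adding $2V_t/(k_t\sigma_t)$ to the mean of each ordinary item used by $\pi$. Under $\mu^\pi$, the packing $\pi$ has value $V_t$. The other pure packings fall behind it as follows:

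- the root packing by $V_t$;
- a packing of a different group, of level $u$, by $V_t+V_u$;
- a different packing of the same group by at least $2V_t/k_t$. Such packings exist only in a duplication level.

In particular, $\pi$ is the unique best action.

We next bound $\mathbf H(\mu^\pi)$. Each $\Delta_s^{-2}$ is a maximum over competing packings. We bound it by the maximum over competitors outside the group of $\pi$, plus the maximum over competitors inside it.

Consider first the competitors outside the group. The root selector contributes $V_t^{-2}$. A competitor that changes a coordinate of level $u$ falls behind by at least $\max\{V_t,V_u\}$. It changes that coordinate by at most $\sigma_u$, and by at most $1$ for a selector. So level $u$ contributes at most
$$\frac{V_u+m_u}{\max\{V_t,V_u\}^2}\le\frac{2V_u}{\max\{V_t,V_u\}^2}.$$

The competitors inside the group change only its $k_tD_t$ ordinary items, each by at most $1$. They contribute at most $k_tD_t\cdot k_t^2/(4V_t^2)=1/(4V_t)$, where we used $m_t=k_t^2$.

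By the geometric growth of $V_u$, we obtain
$$\mathbf H(\mu^\pi)\le\frac1{V_t^2}+\frac1{4V_t}+\sum_{u\le t}\frac{2V_u}{V_t^2}+\sum_{u>t}\frac2{V_u}\le\frac8{V_t}. \tag{6}$$

Now fix $\omega$, and let $\Omega_t$ be its total mass on the ordinary items of level $t$. Some level satisfies $\Omega_t/k_t\le1/\sum_uk_u$. Each ordinary item of this level is used by a fraction $1/(m_tD_t)$ of the level's pure packings. By averaging, one such packing $\pi$ satisfies
$$\sum_s\omega_s(\mu^\pi_s-\nu_s)^2\le\frac{\Omega_t}{m_tD_t}\cdot\frac{4V_t^2}{k_t^2\sigma_t^2}=\frac{4V_t\Omega_t}{k_t}\le\frac{4V_t}{\sum_uk_u}.$$
Multiplying by (6) proves the lemma. ∎

### Step 4: Choice of the levels

We show that, for suitable weights, $\mathcal X$ has a face with a $c\Phi$-certificate that is exposed by vectors arbitrarily close to $w$. Let $W_0$ be a sufficiently large universal constant.

**Case (1): $d=2$ or $W<W_0$.** Since $d\le2^{\sqrt W}$, the quantity $\Phi$ is bounded. Give every item weight $W$. The face $\{e_1,e_2\}$ is exposed by $w+\varepsilon(e_1+e_2)$. The instance $\nu=e_1$ and the alternative $e_2$ form a $\frac12$-certificate for it.

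In the remaining cases, $d\ge3$ and $W\ge W_0$.

**Case (2): $d<(\log W)^8$.** For an integer $\beta\ge1$, let
$$S(\beta)=\sum_{t=1}^\beta\lfloor\beta/t\rfloor\asymp\beta\log(2\beta).$$
Take the largest $\beta$ with $2^{24\beta}\le W$ and $3S(\beta)\le d$. The value $\beta=1$ satisfies both conditions. We use $\beta$ multiplicity levels with
$$k_t=\lfloor\beta/t\rfloor,\qquad\sigma_t=4^t-1 .$$

There are $1+\beta+S(\beta)\le d$ items. With $Q=4^\beta$ and $n=\beta+1$, the right side of (4) is at most $2^{24\beta}$. For $t<\beta$, we have $\sigma_{t+1}\ge4\sigma_t$ and $k_{t+1}\ge\beta/(2t+2)\ge k_t/4$, so $V_{t+1}\ge4V_t$. Lemmas 3 and 4 give a face with an $(S(\beta)/32)$-certificate.

By maximality of $\beta$, either $\beta\ge(\log W)/48$ or $S(\beta)\gtrsim S(\beta+1)>d/3$. Since $\log d\le8\log\log W$, we conclude that
$$S(\beta)\gtrsim\min\{d,\ \log W\cdot\log\log W\}\gtrsim\Phi .$$

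**Case (3): $d\ge(\log W)^8$.** Let $k=\lfloor(\log W)/48\rfloor$ and $\ell=\lfloor(\log d)/2\rfloor$. We use $\ell$ duplication levels with $k_t=k$ and $D_t=2^t$. Then $V_t=k^32^t$.

The number of items is at most $4k^32^\ell\le4k^3\sqrt d\le d$. Since $\log d\le\sqrt W$, the number of groups is $n=k^2\ell+1\le k^2\sqrt W$. With $Q=2^k$, the right side of (4) is at most $2^{10}k^3W^{7/8}$, which is at most $W$ for $W\ge W_0$. Lemmas 3 and 4 give a face with a $(k\ell/32)$-certificate, and $k\ell\gtrsim\log d\cdot\log W\ge\Phi$.

### Step 5: Conclusion

In each case, the face is exposed by a vector arbitrarily close to $1.05\,w$. By Lemma 2, $\mathcal X$ has a $c\Phi$-certificate whose instances satisfy $w_s\le\mu_s\le1.1\,w_s$. Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

We first prove two lemmas on $\mathcal Y$ and then analyze the two branches of the algorithm.

### B.1 Preparatory Lemmas

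The first claim of the next lemma is the irreducibility argument of Gomory (1969); see also Eisenbrand and Shmonin (2006).

**Lemma 5.** *Every vertex of $\operatorname{conv}\mathcal X$ lies in $\mathcal Y$. In particular, $\pi^*\in\mathcal Y$. Every point of $\mathcal Y$ has at most $b$ nonzero entries, and $|\mathcal Y|\le2(4d)^b$.*

*Proof.* Let $x\in\mathcal X$. There are $\prod_s(x_s+1)$ integer vectors $y$ with $0\le y\le x$, and their weights lie in $\{0,\dots,W\}$. If the product exceeds $W+1$, two distinct such vectors $y,y'$ have the same weight. Then $x\pm(y-y')\in\mathcal X$, so $x$ is not a vertex. Hence, every vertex has size at most $b$.

Each nonzero entry contributes at least $1$ to the size, which gives the second claim.

Finally, exactly $2^j$ integers $a\ge0$ satisfy $\lfloor\log(a+1)\rfloor=j$. Therefore,
$$|\mathcal Y|\,(4d)^{-b}\le\sum_{x\in\mathbb Z^d_{\ge0}}(4d)^{-\operatorname{size}(x)}=\Big(1-\frac1{2d}\Big)^{-d}\le2 .\qquad∎$$

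**Lemma 6.** *Let $x,x'\in\mathcal Y$ and $v=x-x'$. For every integer $t\ge0$,*
$$\sum_s\min\{1,\ d\,v_s^2/2^t\}\le h_t .$$

*Proof.* The vector $v$ has at most $2b$ nonzero entries. This settles the case $t<4\log d$.

Let $t\ge4\log d\ge4$, and put $j=\lfloor t/4\rfloor\ge t/8$. If $|v_s|\ge2^j$, then coordinate $s$ contributes at least $j$ to the size of $x$ or of $x'$. So there are at most $2b/j\le16b/t$ such coordinates.

Every other nonzero coordinate contributes at most $d\,4^j/2^t\le2^{-t/4}\le4/t$ to the sum. The total is at most $16b/t+8b/t=h_t$. ∎

Below, we write $g(x)=\mu^\top(\pi^*-x)$. By (1), every $x\in\mathcal X$ satisfies
$$|x_s-\pi^*_s|\le g(x)/\Delta_s,\qquad\text{and hence}\qquad\|x-\pi^*\|_2\le g(x)\sqrt{\mathbf H}. \tag{7}$$
We also use $b\le2\log W$.

### B.2 The Case $d\le b\log d$

Here $d\le2\Phi$, and each arm is pulled $n=\lfloor T/d\rfloor\ge T/(2d)$ times. Suppose that the output is $x\ne\pi^*$, and let $v=x-\pi^*$. Then $0<g(x)\le(\hat\mu-\mu)^\top v$. By (7) and the Cauchy–Schwarz inequality,
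$$\sum_{s:\ v_s\ne0}(\hat\mu_s-\mu_s)^2\ge\frac1{\mathbf H}. \tag{8}$$

The variables $\xi_s=\sqrt n\,(\hat\mu_s-\mu_s)/R$ are independent and $1$-sub-Gaussian. With an independent standard Gaussian $G$, we have
$$\mathbb E\,e^{\xi_s^2/4}=\mathbb E\,e^{\xi_sG/\sqrt2}\le\mathbb E\,e^{G^2/4}=\sqrt2 .$$
By Markov's inequality, the probability of error is at most $2^{d/2}\exp(-n/(4R^2\mathbf H))$. This gives (2).

The sum in (8) has at most $2b$ terms, so an error also forces $(\hat\mu_s-\mu_s)^2\ge1/(2b\mathbf H)$ for some $s$. This has probability at most $2d\exp(-n/(4bR^2\mathbf H))$, which gives (3).

### B.3 The Case $d>b\log d$

Here $b\log d\le2\Phi$ and $b+1\le d$. Thus $\tau+1\le\log d+2(b+1)+2\le4d$, and
$$h\le2b(4\log d+1)+24b\sum_{t=4}^{\tau}\frac1t\le34\,b\log d\le68\,\Phi . \tag{9}$$

**The budget.** We have $V(\mathcal Y)\le dW^2\le2^\tau$, and each update ensures $V(\mathcal C_{t-1})=V(\mathcal C')\le2^{t-1}$. Hence, phase $t$ uses at most $Th_t/(2h)+d$ pulls. The total is at most $T/2+d(\tau+1)\le T$. Also, $V(\mathcal C_{-1})$ is an integer not exceeding $1/2$, so $\mathcal C_{-1}$ is a single point.

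**A condition for keeping $\pi^*$.** By Lemma 5, $\pi^*\in\mathcal C_\tau$. Fix a phase $t$, and condition on a history for which $\pi^*\in\mathcal C_t$. Put $\varepsilon=\sqrt{2^t/(8\mathbf H)}$, and consider the event
$$(\hat\mu-\mu)^\top(x-\pi^*)\le\varepsilon\quad\text{for all }x\in\mathcal C_t. \tag{10}$$
Let $\mathcal D=\{x\in\mathcal C_t:\hat\mu^\top x\ge\hat\mu^\top\pi^*\}$. On the event (10), every $x\in\mathcal D$ has $g(x)\le\varepsilon$. By (7), $r_s(\mathcal D)\le2\varepsilon/\Delta_s$, so
$$V(\mathcal D)\le4\varepsilon^2\mathbf H=2^{t-1}.$$
Thus $\mathcal D$ is one of the sets among which $\mathcal C'$ is the largest, and $\pi^*\in\mathcal D\subseteq\mathcal C_{t-1}$.

**The probability of this condition.** Let $x\in\mathcal C_t$ and $v=x-\pi^*$. Then $|v_s|\le r_s(\mathcal C_t)$. The definition of $n_s$ and Lemma 6 give
$$\sum_s\frac{v_s^2}{n_s}\le\frac{4h}{Th_t}\sum_s\min\{2^t,\ d\,v_s^2\}\le\frac{4h\,2^t}{T}. \tag{11}$$
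The variable $(\hat\mu-\mu)^\top v$ is sub-Gaussian with variance proxy $R^2\sum_sv_s^2/n_s$. So it exceeds $\varepsilon$ with probability at most $\exp(-T/(64R^2h\mathbf H))$. A union bound over the candidates and the phases gives
$$\Pr[\pi^{\rm out}\ne\pi^*]\le2(4d)^{b+1}\exp\left(-\frac{T}{64R^2h\mathbf H}\right).$$
Together with (9) and $b\log d\le2\Phi$, this proves (2).

For (3), put $\eta^2=T/(64\,b\,h\mathbf H)$, and suppose that $|\hat\mu_s-\mu_s|\le\eta/\sqrt{n_s}$ for all $s$. Since $v$ has at most $2b$ nonzero entries, the Cauchy–Schwarz inequality and (11) give
$$(\hat\mu-\mu)^\top v\le\eta\sqrt{2b}\,\sqrt{4h2^t/T}=\varepsilon .$$
Hence, (10) fails with probability at most $2d\exp(-\eta^2/(2R^2))$. Summing over at most $4d$ phases proves (3). ∎

## C Proof of Theorem 3

Since $n\ge16$, we have $n\le2^{\sqrt n}$ and $\Phi(n,n)=\log^2n$. By Appendix A, there are weights $w'\in[n]^n$ such that $\mathcal X(w',n)$ has a $(c\log^2n)$-certificate. We show that this set appears as a face of the random knapsack.

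For $i\in[n]$, let
$$I_i=\Big(\frac{w'_iW}{n+1},\ \frac{w'_iW}{n}\Big]\subseteq(0,W].$$
This interval has length at least $W/(2n^2)\ge1$, so it contains at least $W/(4n^2)$ integers.

Since $d\ge n^4$, we can fix $n$ disjoint blocks of $n^3$ items each. The probability that block $i$ has no item with weight in $I_i$ is at most
$$\Big(1-\frac1{4n^2}\Big)^{n^3}\le e^{-n/4}.$$
Thus, with probability at least $1-ne^{-n/4}$, there are distinct items $s_1,\dots,s_n$ with $w_{s_i}\in I_i$.

Let $y\in\mathbb Z_{\ge0}^n$. If $\sum_iw'_iy_i\le n$, then $\sum_iw_{s_i}y_i\le W$. If $\sum_iw'_iy_i\ge n+1$, then $\sum_iw_{s_i}y_i>W$. Therefore, the face of $\mathcal X(w,W)$ on which all other coordinates vanish is a copy of $\mathcal X(w',n)$. Lemmas 1 and 2 complete the proof. ∎
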